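# A Short Proof of the Efficiency Bound for Causal Excursion Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal excursion effect (CEE) is the usual target of inference in micro-randomized trials. The main theorem of Cheng, Bell and Qian gives a formula for its semiparametric efficiency bound under two working assumptions. We derive the formula from first principles, using one finite recursion to construct parametric submodels and the Pythagorean theorem to minimize their information. The published statement needs a correction: in a trial with two decision points, both working assumptions can hold while a regular estimator has three quarters of the asserted minimum variance. Under the first working assumption and explicit regularity conditions, we prove a necessary and sufficient condition for the formula to be the bound. A conditional form of the second working assumption is sufficient. We also give a short proof that the two-stage estimators attain the formula.

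## 1. Introduction

A micro-randomized trial (MRT) evaluates a digital intervention by randomizing each participant at many decision points. Its analysis centers on the causal excursion effect (CEE), which describes how the immediate effect of treatment varies with a chosen set of moderators (Boruvka et al., 2018; Qian et al., 2021).

Cheng, Bell and Qian (2026), hereafter CBQ, asked how precisely a parametric CEE can be estimated. Their Theorem 3.1 identifies the semiparametric efficiency bound under two working assumptions, (WA-1) and (WA-2). Their proof projects an estimating function and then appeals to the efficiency theorem of Chamberlain (1992). That theorem concerns nested conditioning sets, whereas the moderators at different decision points need not be nested.

We give a direct proof that uses no earlier efficiency bound. The difficulty is to perturb the data distribution so that all the CEE restrictions hold exactly at a new parameter value, while the randomization probabilities stay fixed. Time ordering resolves this. A perturbation driven by the outcome noise at decision point $t$ affects neither the randomization probabilities nor any earlier restriction, whatever the moderators are. The restrictions can therefore be enforced one after another.

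**The theorem as printed is false when the moderators are random**, because (WA-2) controls only unconditional correlations. We prove its conclusion in exactly the cases where it is true, subject to the regularity conditions in Assumption 3.1. These cases include the published statement itself for marginal and time-moderated effects.

The closest earlier arguments are those of Hristache and Patilea (2011) and Sueishi (2016). Section 3.3 explains what we take from them and from other work.

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Notation and Definition

### 2.1 Trial Data

We observe $n$ independent copies of $O=(X_1,A_1,Y_2,\ldots,X_T,A_T,Y_{T+1})\sim P_0$. The history $H_t$ consists of everything preceding the binary treatment $A_t$. It determines the availability indicator $I_t$ and the moderator $S_t$. The probability $p_t=P(A_t=1\mid H_t)$ is known. It is zero when $I_t=0$ and lies in $(\tau,1-\tau)$ otherwise, for a fixed $\tau>0$.

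Write $[T]=\{1,\ldots,T\}$ and $x^{\otimes2}=xx^\top$. Let $\mathbb P_n$ be the sample average and $\|\cdot\|$ the $L_2(P_0)$ norm. Unmarked expectations are under $P_0$, and
$$\mathbb E_t(\cdot):=\mathbb E(\,\cdot\mid S_t,I_t=1).$$

### 2.2 Causal Excursion Effect Model

Let $g$ be the identity or the log link. For the log link, outcomes are nonnegative and the two means below are positive. The CEE model states that, at $\beta=\beta^\star\in\Theta\subset\mathbb R^p$ and for all $t\in[T]$,
$$g[\mathbb E_t\{\mathbb E(Y_{t+1}\mid H_t,A_t=1)\}]-g[\mathbb E_t\{\mathbb E(Y_{t+1}\mid H_t,A_t=0)\}]=\gamma_t(S_t;\beta).\tag{1}$$
The left side is the CEE under the usual causal assumptions, which play no further role here.

Let $U_t(\beta)$ be $Y_{t+1}-A_t\gamma_t(S_t;\beta)$ for the identity link and $Y_{t+1}e^{-A_t\gamma_t(S_t;\beta)}$ for the log link. Define
$$W_t=I_t\frac{A_t-p_t}{p_t(1-p_t)},\qquad \xi_t(\beta)=W_tU_t(\beta),$$
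with $W_t=0$ when $I_t=0$. We drop the argument $\beta$ when it equals $\beta^\star$.

We have $\mathbb E(W_t\mid H_t)=0$. On $\{I_t=1\}$, $\mathbb E\{\xi_t(\beta)\mid H_t\}$ is the difference between the conditional means of $U_t(\beta)$ in the two arms. Hence a law $P$ has the prescribed randomization probabilities and satisfies (1) at $\beta$ exactly when
$$\mathbb E_P\{(A_t-p_t)\,r(H_t)\}=0,\qquad \mathbb E_P\{a(S_t)\,\xi_t(\beta)\}=0\tag{2}$$
for all $t$ and all bounded $r$ and $a$. For the log link the means must also be positive, which is automatic when $P$ is equivalent to $P_0$.

A *regular submodel* is a family $P_\beta$, indexed by $\beta$ near $\beta^\star$, with the following properties:

- $P_{\beta^\star}=P_0$, and each $P_\beta$ belongs to the model with parameter $\beta$.
- The second moments of $I_tY_{t+1}$ are bounded over the family.
- The family is differentiable in quadratic mean at $\beta^\star$, with score $\ell$.

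A symmetric matrix $B$ is the *efficiency bound* if $x^\top Bx=\inf\mathbb E(x^\top\ell)^2$ for every $x\in\mathbb R^p$, the infimum being over regular submodels (see Newey, 1990). Thus $B$ is an information matrix and $B^{-1}$ is the variance bound. Submodels with additional nuisance parameters give nothing new, since their efficient scores are obtained by moving the nuisance parameter linearly with $\beta$.

## 3. Efficiency Theory for CEE

### 3.1 The Bound and Its Exact Range of Validity

Following CBQ, define
$$b_t(\beta)=(1-p_t)\,\mathbb E\{U_t(\beta)\mid H_t,A_t=1\}+p_t\,\mathbb E\{U_t(\beta)\mid H_t,A_t=0\},$$
$$R_t(\beta)=\xi_t(\beta)-W_tb_t(\beta),\qquad \phi_t(\beta)=R_t(\beta)\,\partial_\beta\gamma_t(S_t;\beta),$$
$$d_t^\star=\mathbb E(\partial_\beta\phi_t\mid S_t)\{\mathbb E(\phi_t^{\otimes2}\mid S_t)\}^{+},\qquad \psi(\beta)=\sum_{t=1}^Td_t^\star\phi_t(\beta).$$
Here $+$ is the Moore–Penrose inverse, as in their Appendix F. Their proposed bound is
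$$B=\mathbb E(\partial_\beta\psi)\{\mathbb E(\psi^{\otimes2})\}^{-1}\mathbb E(\partial_\beta\psi)^\top.$$

To simplify this, put $D_t=\mathbb E_t(\partial_\beta\xi_t)$, $\sigma_t^2=\mathbb E_t(R_t^2)$ and $f_t=\partial_\beta\gamma_t(S_t;\beta^\star)$. For both links, $D_t=\lambda_tf_t$ with a scalar $\lambda_t(S_t)$. Since $\mathbb E_tR_t=0$ and $\mathbb E_t\partial_\beta R_t=D_t$, we have
$$\mathbb E_t\partial_\beta\phi_t=\lambda_tf_t^{\otimes2},\qquad\mathbb E_t\phi_t^{\otimes2}=\sigma_t^2f_t^{\otimes2}.$$
The factor $P(I_t=1\mid S_t)$ cancels in $d_t^\star$, so $d_t^\star f_t=D_t/\sigma_t^2$. Consequently,
$$\psi=\sum_t\frac{D_tR_t}{\sigma_t^2},\qquad \mathbb E(\partial_\beta\psi)=J:=\sum_t\mathbb E\frac{I_tD_t^{\otimes2}}{\sigma_t^2},\qquad B=J\Omega^{-1}J,\tag{3}$$
where $\Omega=\mathbb E(\psi^{\otimes2})$.

**Assumption 3.1** (Regularity). There are constants $c,C>0$ such that, for each $t$:

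1. $\beta^\star$ is interior to $\Theta$. Near $\beta^\star$, $\gamma_t(s;\beta)$ is twice continuously differentiable in $\beta$, and it and both derivatives are bounded uniformly in $s$.
2. $\mathbb E_t(Y_{t+1}^2)\le C$.
3. $\mathbb E_t|Y_{t+1}-\mathbb E(Y_{t+1}\mid H_t,A_t)|\ge c$.
4. $J$ is nonsingular.

The first two conditions below are the working assumptions of CBQ, and the third is a conditional form of the second. Each is required for all $u<t$.
$$\begin{aligned}
&\text{(WA-1)}&&\{S_t,I_t,A_t,p_t,Y_{t+1}\}\perp A_u\mid H_u,\\
&\text{(WA-2)}&&\mathbb E(\phi_t\phi_u^\top)=0,\\
&\text{(WA-2c)}&&\mathbb E(R_tR_u\mid S_t,S_u)=0.
\end{aligned}$$

**Theorem 3.2.** *Suppose that model (1), Assumption 3.1 and (WA-1) hold. Then $\Omega$ is nonsingular, and $B$ is the semiparametric efficiency bound for $\beta^\star$ if and only if*
$$\mathbb E_t(R_t\psi)=\Omega J^{-1}D_t\quad\text{for all }t\in[T].\tag{4}$$
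*In that case the efficient score is $-J\Omega^{-1}\psi$. Under (WA-2c), condition (4) holds and $B=\Omega=J$.*

The proof is in Section A.1.

**Remark 3.3** (Cases in which the published statement is recovered). Suppose the moderators are nonrandom and the gradients $f_t$ are nonzero. Then (WA-2) and (WA-2c) coincide, so CBQ's two working assumptions suffice. This is the case for the marginal and time-moderated models in their simulations and data analysis.

For random moderators, CBQ's condition (C3) requires the effect given the full history to equal $\gamma_t(S_t;\beta^\star)$. It gives $\mathbb E(R_t\mid H_t)=0$, and hence (WA-2c), because $R_u$, $S_u$ and $S_t$ are functions of $H_t$.

**Remark 3.4** (Necessity of the correction). Section A.2 gives a finitely supported $P_0$ satisfying Assumption 3.1, (WA-1) and (WA-2). For this law $B=B^{-1}=1$, while the true variance bound is $3/4$. The printed theorem therefore fails whether its formula is read as an information or as a variance.

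**Remark 3.5** (Regularity conditions). CBQ list no regularity conditions for their Theorem 3.1, and assume bounded support for their estimators. Assumption 3.1 permits unbounded outcomes, including Gaussian and Poisson ones. With bounded outcomes and (WA-2c), part 3 can be weakened to $\sigma_t\ge c$, a lower bound on the variance inverted in $d_t^\star$ (Remark A.3). The submodels we construct are equivalent to $P_0$, so the result is unchanged if outcomes are known to be binary or counts.

### 3.2 Estimators Attaining the Bound

Let $\phi_t(\beta,\mu_t)$ be $\phi_t(\beta)$ with $\mathbb E(Y_{t+1}\mid H_t,A_t=a)$ replaced in $b_t$ by a working function $\mu_t(H_t,a)$. Put
$$\eta=\{d_t(S_t),\,I_t\mu_t(H_t,0),\,I_t\mu_t(H_t,1)\}_{t\in[T]},\qquad m(\beta,\eta)=\sum_td_t(S_t)\phi_t(\beta,\mu_t).$$
The two-stage estimator $\hat\beta$ of CBQ solves $\mathbb P_nm(\beta,\hat\eta)=0$, where $\hat\eta$ collects the fitted functions used in its final step. Under cross-fitting, each of a fixed number of equal folds is evaluated at the $\hat\eta$ fitted on the other folds. The next result corresponds to their Theorems 3.5 and D.1 and Corollary 3.6.

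**Theorem 3.6** (Asymptotic normality). *Suppose that (1) and the following conditions hold.*

- *(a) $\Theta$ is compact, the outcomes are bounded, and part 1 of Assumption 3.1 holds throughout $\Theta$.*
- *(b) $\hat\eta$ is uniformly bounded, and $\|\hat\eta-\eta'\|=o_P(1)$ for some bounded $\eta'$.*
- *(c) $\mathbb Em(\beta,\eta')$ has a unique zero, and $G=\mathbb E\partial_\beta m(\beta^\star,\eta')$ is invertible.*
- *(d) The coordinates of $\hat\eta$ lie in a fixed Donsker class, or cross-fitting is used.*

*Then $\sqrt n(\hat\beta-\beta^\star)\to N(0,V)$ in distribution, where $V=G^{-1}\mathbb E\{m(\beta^\star,\eta')^{\otimes2}\}G^{-\top}$. The empirical sandwich at $(\hat\beta,\hat\eta)$ is consistent for $V$. If $\eta'$ consists of $d_t^\star$ and the true outcome regressions, then $V=B^{-1}$.*

The proof is in Section B.

### 3.3 Comparison with Existing Proofs

CBQ rely on the multinomial approximation of Chamberlain (1987), a projection formula from Robins (1999), and the sequential bound of Chamberlain (1992). Our proof needs neither of Chamberlain's results. Our Lemma A.2 is a condensed form of CBQ's projection calculation, and we prove it in full.

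Hristache and Patilea (2011) treat non-nested conditioning sets. They start from a family of densities differentiable in the parameter, describe its tangent space, and obtain the bound as a limit over unconditional moment models. Our recursion adapts their device of correcting a bounded perturbation by multiples of fixed bounded functions. They apply it to nuisance directions at a fixed parameter value. In an MRT the corrections form a triangular system at every $\beta$, so they produce the whole submodel and no sequence of larger models is needed.

Sueishi (2016) derives the bound for a conditional moment restriction from an explicit least favorable submodel. Computing bounds by Hilbert space geometry is standard; see Severini and Tripathi (2001). Section B uses the classical Z-estimator argument (van der Vaart, 1998) and the cross-fitting argument of Chernozhukov et al. (2018). There, one Lipschitz inequality replaces the term-by-term convergence lemmas in CBQ's Appendices C and D.

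## 4. Discussion

Lemma A.1 describes the scores of the CEE model without any working assumption. The working assumptions serve only to decide whether a matrix multiple of $\psi$ lies in the closure of those scores. When it does not, the bound is still the second moment of the minimum-norm element of the set $\mathcal A$ defined below, though it may have no closed form. Our construction uses uniform bounds on the derivatives of $\gamma_t$, so it does not cover an unbounded moderator entering $\gamma_t$ linearly.

# Appendix

Section A proves Theorem 3.2 and gives the counter-example. Section B proves Theorem 3.6.

## A. Semiparametric Efficiency Bound

### A.1 Proof of Theorem 3.2

Write $h=\beta-\beta^\star$ and define
$$\mathcal K=\{k\in L_2(P_0):\ \mathbb Ek=0,\ \ \mathbb E\{(A_t-p_t)k\mid H_t\}=0\text{ for all }t\},$$
$$\mathcal A=\{\ell\in\mathcal K^p:\ \mathbb E_t(\xi_t\ell)=-D_t\text{ for all }t\}.$$
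By Assumption 3.1 and positivity, $\mathbb E_t\xi_t^2$, $\mathbb E_t|\partial_\beta\xi_t|^2$ and $\sigma_t^2$ are bounded, and
$$\xi_t(\beta)=\xi_t+h^\top\partial_\beta\xi_t+O(|h|^2)\,I_t(1+|Y_{t+1}|)\tag{A.1}$$
with a nonrandom constant in the remainder.

**Lemma A.1** (Scores of the CEE model). *Under Assumption 3.1, regular submodels exist, and their scores form an $L_2$-dense subset of $\mathcal A$.*

*Proof.* **Step 1: Every score lies in $\mathcal A$.** Along a regular submodel, any $F$ with $\sup_\beta\mathbb E_{P_\beta}F^2<\infty$ satisfies the usual expansion
$$\mathbb E_{P_\beta}F-\mathbb EF=h^\top\mathbb E(F\ell)+o(|h|).$$
Indeed, in terms of densities the left side is the inner product of $F(\sqrt{q_\beta}+\sqrt q)$ and $\sqrt{q_\beta}-\sqrt q$. The first factor is bounded in $L_2$ and converges weakly to $2F\sqrt q$. The second is $h^\top\ell\sqrt q/2+o(|h|)$ in $L_2$.

Applied to $F=1$ and to the first equation of (2), the expansion gives $\ell\in\mathcal K^p$. Applied to the second equation, together with (A.1), it gives $\mathbb E\{a(S_t)(\xi_t\ell+\partial_\beta\xi_t)\}=0$ for all bounded $a$. Hence $\ell\in\mathcal A$.

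**Step 2: Enforcing the restrictions in time order.** Put
$$e_t=W_t\{Y_{t+1}-\mathbb E(Y_{t+1}\mid H_t,A_t)\},\qquad z_t=\operatorname{sgn}(e_t)-\mathbb E\{\operatorname{sgn}(e_t)\mid H_t,A_t\}.$$
The variable $z_t$ is bounded, vanishes when $I_t=0$, has mean zero given $(H_t,A_t)$, and is a function of $H_u$ for every $u>t$. Therefore, for bounded $a$,
$$a(S_t)z_t\in\mathcal K,\qquad \mathbb E_u\{\xi_u(\beta)\,a(S_t)z_t\}=0\quad\text{for }u<t.\tag{A.2}$$

The variable $U_t(\beta)$ is affine in $Y_{t+1}$, with slope $\kappa_t(\beta)$ equal to $1$ or $e^{-A_t\gamma_t(S_t;\beta)}$. Conditioning on $(H_t,A_t)$ gives
$$v_t(\beta):=\mathbb E_t\{\xi_t(\beta)z_t\}=\mathbb E_t\{\kappa_t(\beta)|e_t|\}.$$
Since $|W_t|\ge I_t$, Assumption 3.1 shows that $v_t(\beta)$ is bounded away from zero and equals $v_t+O(|h|)$ uniformly.

Take any bounded $k_0\in\mathcal K^p$, for example $k_0=0$, and define
$$L_0=1+h^\top k_0,\qquad L_t=L_{t-1}-z_t\,\frac{\mathbb E_t\{\xi_t(\beta)L_{t-1}\}}{v_t(\beta)}\quad(t\in[T]).\tag{A.3}$$
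Update $t$ makes $\mathbb E_t\{\xi_t(\beta)L_t\}=0$. By (A.2), later updates preserve this equation, and $L_T-1\in\mathcal K$. Thus $dP_\beta=L_T\,dP_0$ has total mass one and satisfies (2) exactly.

**Step 3: Computing the score.** Substitute (A.1) into (A.3) and use $\mathbb E_t\xi_t=0$. By induction, $L_t=1+h^\top k_t+O(|h|^2)$ in supremum norm, where
$$k_t=k_{t-1}-z_t\,\frac{D_t+\mathbb E_t(\xi_tk_{t-1})}{v_t}\tag{A.4}$$
is bounded. For small $h$, therefore, $1/2\le L_T\le2$ and $\sqrt{L_T}=1+h^\top k_T/2+O(|h|^2)$. So $P_\beta$ is a regular submodel with score $k_T$.

The map $k_0\mapsto k_T$ in (A.4) fixes every element of $\mathcal A$, so every bounded element of $\mathcal A$ is a score. The map is also $L_2$-continuous, by the conditional Cauchy–Schwarz inequality. To reach unbounded elements, it remains to show that bounded functions are dense in $\mathcal K$. As $A_t$ is binary, the orthogonal projection onto $\mathcal K$ is
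$$F\mapsto F-\mathbb EF-\sum_t\{\mathbb E(F\mid H_t,A_t)-\mathbb E(F\mid H_t)\}.$$
This projection preserves boundedness, which proves the density. ∎

**Lemma A.2** (Orthogonality to treatment assignment). *Under (WA-1), $a(S_t)R_t\in\mathcal K$ for every bounded $a$.*

*Proof.* The mean is zero because $\mathbb E_tR_t=0$. It suffices to show that $\mathbb E\{a(S_t)R_t\mid H_u,A_u\}$ does not depend on $A_u$.

For $u>t$, $a(S_t)R_t$ is a function of $H_u$. For $u=t$, substituting either value of $A_t$ gives
$$\mathbb E(R_t\mid H_t,A_t)=I_t\{\mathbb E(U_t\mid H_t,A_t=1)-\mathbb E(U_t\mid H_t,A_t=0)\}.$$
For $u<t$, the term $a(S_t)W_tb_t$ has mean zero given $H_t$, and $a(S_t)\xi_t$ is independent of $A_u$ given $H_u$ by (WA-1). ∎

*Proof of Theorem 3.2.* Since $R_t-\mathbb E(R_t\mid H_t,A_t)=\kappa_te_t$, we have $\sigma_t\ge v_t$. So $D_t/\sigma_t^2$ is bounded, and $\psi\in\mathcal K^p$ by Lemma A.2.

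Any $k\in\mathcal K$ has $\mathbb E(W_tb_tk\mid H_t)=0$, so we may replace $\xi_t$ by $R_t$ in the definition of $\mathcal A$. By (3), every $\ell\in\mathcal A$ then satisfies $\mathbb E(\ell\psi^\top)=-J$. Because $\mathcal A$ is nonempty and $J$ is nonsingular, $\Omega$ is nonsingular.

Put $\ell^\star=-J\Omega^{-1}\psi$. For every $\ell\in\mathcal A$ we have $\mathbb E(\ell\ell^{\star\top})=\mathbb E(\ell^{\star\otimes2})=B$, and therefore
$$\mathbb E(\ell^{\otimes2})=B+\mathbb E\{(\ell-\ell^\star)^{\otimes2}\}.$$
The set $\mathcal A$ is closed and is defined coordinate by coordinate. By Lemma A.1, $B$ is thus the efficiency bound if and only if $\ell^\star\in\mathcal A$. Since $\ell^\star\in\mathcal K^p$, this means $\mathbb E_t(R_t\ell^\star)=-D_t$ for all $t$, which is (4).

Under (WA-2c), the terms with $u\ne t$ in $\mathbb E_t(R_t\psi)$ vanish. Conditioning on $I_t=1$ is harmless here because $R_t=I_tR_t$. Hence $\mathbb E_t(R_t\psi)=D_t$. Then (3) gives $\Omega=J$, and (4) follows. ∎

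**Remark A.3** (Outcomes with little or no noise). Suppose the outcomes are bounded, (WA-1) and (WA-2c) hold, and part 3 of Assumption 3.1 is replaced by $\sigma_t\ge c$. Step 1 and the Pythagorean identity are unchanged, so we need only one submodel with score $-\psi$.

Take $L=1+\sum_ua_u(S_u)R_u$ with bounded $a_u$. Then $L-1\in\mathcal K$ and $\mathbb E_t(\xi_tL)=\sigma_t^2a_t$, so (2) reduces to
$$a_t=\sigma_t^{-2}\,\mathbb E_t[\{\xi_t-\xi_t(\beta)\}L],\qquad t\in[T].$$
The right side is Lipschitz in $(a_1,\ldots,a_T)$ for the supremum norm, with constant $O(|h|)$. For small $h$ it has a fixed point, which satisfies $a_t=-h^\top D_t/\sigma_t^2+O(|h|^2)$. Hence $L\,dP_0$ is a regular submodel with score $-\psi$.

### A.2 Counter-Example Under the Unconditional Working Assumption

**Construction.** Take the identity link, $T=2$, $I_t\equiv1$, $p_t=1/2$ and $\gamma_t=\beta\in\mathbb R$. Let $Z,Q,\varepsilon_1,\varepsilon_2$ be independent uniform signs, independent of the treatments. Set $X_1=(Z,Q)$, record no new covariates at $t=2$, and take $S_1=S_2=Z$. The outcomes are
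$$Y_2=(A_1-\tfrac12)Q+\tfrac12\varepsilon_1,\qquad Y_3=(A_2-\tfrac12)ZQ+\tfrac12\varepsilon_2.$$
Model (1) holds with $\beta^\star=0$. Assumption (WA-1) holds because $(Z,A_2,Y_3)$ is independent of $A_1$ given $(Z,Q)$. Also $b_t=0$, so
$$R_1=Q+(2A_1-1)\varepsilon_1,\qquad R_2=ZQ+(2A_2-1)\varepsilon_2.$$
It follows that $D_t=-1$, $\sigma_t^2=2$ and $\mathbb E(R_1R_2\mid Z)=Z$. Thus $\mathbb E(\phi_1\phi_2)=\mathbb EZ=0$, which is (WA-2). Finally, $\psi=-(R_1+R_2)/2$ and $J=\Omega=B=1$, and Assumption 3.1 holds.

**The true bound.** Let $\ell^\circ=(2-Z)(R_1+R_2)/3$. Then $\mathbb E(R_t\ell^\circ\mid Z)=(2-Z)(2+Z)/3=1$, so $\ell^\circ\in\mathcal A$ by Lemma A.2. Every $\ell\in\mathcal A$ satisfies $\mathbb E(\ell\ell^\circ)=\mathbb E\{2(2-Z)/3\}=4/3$. Hence
$$\mathbb E\ell^2=4/3+\mathbb E(\ell-\ell^\circ)^2,$$
and the efficiency bound is $4/3$.

**An estimator attaining it.** Every law in the model has $\mathbb E_P(W_tY_{t+1}\mid Z)=\beta$. The ratio of sample means
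$$\tilde\beta=\frac{\mathbb P_n\{(2-Z)(W_1Y_2+W_2Y_3)\}}{\mathbb P_n\{2(2-Z)\}}$$
is therefore a regular estimator of $\beta$. Its asymptotic variance at $P_0$ is $\mathbb E\{(2-Z)^2(4+2Z)\}/16=3/4$.

## B. Asymptotic Normality of the Two-Stage Estimators

We use three standard facts from van der Vaart (1998).

- A class indexed continuously by a compact set, with an integrable envelope, is Glivenko–Cantelli (Example 19.8).
- Sums and products of uniformly bounded Donsker classes are Donsker (Example 19.20), and hence Glivenko–Cantelli.
- If $\hat F$ lies in a Donsker class and $\|\hat F\|=o_P(1)$, then $\sqrt n(\mathbb P_n-P_0)\hat F=o_P(1)$ (Lemma 19.24).

*Proof of Theorem 3.6.* **Step 1: Uniform convergence.** Let $F$ be any of $m$, $\partial_\beta m$ and $m^{\otimes2}$. It is a polynomial in the finite vector $\eta(O)$, with coefficients bounded uniformly in $\beta$. Hence, for a constant $C'$,
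$$\sup_\beta|F(\beta,\hat\eta)-F(\beta,\eta')|\le C'|\hat\eta(O)-\eta'(O)|.\tag{B.1}$$
Moreover $\mathbb P_n|\hat\eta-\eta'|^2=o_P(1)$. This follows from the second fact in the Donsker case, and from Markov's inequality given the training folds under cross-fitting. Together with the first fact, we obtain
$$\sup_\beta|\mathbb P_nF(\beta,\hat\eta)-\mathbb EF(\beta,\eta')|=o_P(1),\tag{B.2}$$
and the limit is continuous in $\beta$.

**Step 2: Removing the estimated nuisance functions.** By (2) and $\mathbb E(W_t\mid H_t)=0$, we have $\mathbb Em(\beta^\star,\eta)=0$ for every fixed bounded $\eta$. This is CBQ's global robustness. So $\hat F=m(\beta^\star,\hat\eta)-m(\beta^\star,\eta')$ has $P_0$-mean zero, and $\|\hat F\|=o_P(1)$ by (B.1).

It follows that $\sqrt n\,\mathbb P_n\hat F=o_P(1)$. In the Donsker case, use the second and third facts. Under cross-fitting, apply Chebyshev's inequality to each fold given the others.

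**Step 3: Linearization.** Compactness, condition (c) and (B.2) with $F=m$ give $\hat\beta\to\beta^\star$ in probability. Integrate $\mathbb P_n\partial_\beta m$ along the segment from $\beta^\star$ to $\hat\beta$. By (B.2) and Step 2,
$$0=\sqrt n\,\mathbb P_nm(\beta^\star,\eta')+o_P(1)+\{G+o_P(1)\}\sqrt n(\hat\beta-\beta^\star).$$
The central limit theorem gives the limit $N(0,V)$. Consistency of the sandwich follows from (B.2) with $F=\partial_\beta m$ and $F=m^{\otimes2}$. At the true nuisance functions, $m=\psi$, so $V=J^{-1}\Omega J^{-1}=B^{-1}$. ∎
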